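# Beyond the Monte Carlo Rate in LLM-Enabled Virtual Screening: Optimal Budgets under Temperature and Top-p Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual screening uses a large language model (LLM) as a noisy evaluator to select the top $m$ of $k$ alternatives. With noise level $\sigma$, indifference zone $\delta$ and error probability $\alpha$, the best known budget has order $k(\sigma/\delta)^2\log(m/\alpha)$. This is optimal when the LLM is treated as an ordinary simulator. We determine the minimax budget when the algorithm may also choose the temperature and the top-p value of each query, while still observing only the sampled response. Neither control alone changes the order, but together they do. For temperatures in $[0,2]$ and a fixed number of possible responses, the budget is $\Theta(k(\sigma/\delta)\log(m/\alpha))$. For arbitrarily many responses with bounded Rényi entropy of order $1/2$, it is $k(\sigma/\delta)^{6/5}$ up to logarithmic factors. The lower bound behind the exponent $6/5$ covers all adaptive algorithms and follows from a reduction to a communication problem. Our algorithms need no normality, also rank the selected alternatives, and run entirely at the highest temperature.

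> "To consult the statistician after an experiment is finished is often merely to ask him to conduct a post mortem examination."
> — Fisher (1938)

## 1. Introduction

A firm that must shortlist a few designs out of thousands can now ask a large language model (LLM) to play the customer. Li, Fan, and Hong (2024) formulate this *virtual screening* as a budget allocation problem. Each query returns one random score of one alternative. The goal is to find, with probability $1-\alpha$, a set of $m$ alternatives that are at most $\delta$ worse than the $m$th best of the $k$ candidates.

If the scores have standard deviation at most $\sigma$, their explore-first top-$m$ greedy algorithm succeeds, as $k\to\infty$, with a budget of order $k(\sigma/\delta)^2\log(m/\alpha)$. This matches the lower bound of Kalyanakrishnan et al. (2012). The factor $k$ is unavoidable. The factor $(\sigma/\delta)^2$ is the Monte Carlo rate, which makes ten times the precision cost a hundred times as many queries.

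An LLM, however, offers more than an ordinary simulator does. Its user sets a *temperature*, which sharpens or flattens the response distribution, and a *top-p* value, which cuts off its tail. Li et al. (2024) keep the temperature at one and leave its tuning as an open problem, noting that cooling trades variance for bias. Their problem leads to a broader question: *how small can the screening budget be when the algorithm also decides how each response is decoded?*

### 1.1. Our Contributions

We answer this question for responses produced in one decoding step, such as single-token ratings. Write $r=\sigma/\delta$ and $\ell=\log(m/\alpha)$. Theorems 1 and 2 give the following minimax budgets.

| Available controls | Fixed number of responses | Any number of responses, bounded Rényi entropy |
|---|---|---|
| Any temperature, no top-p | $\Theta(kr^2\ell)$ | $\Theta(kr^2\ell)$ |
| Top-p, temperature in $[0,1]$ | $\Theta(kr^2\ell)$ | $\Theta(kr^2\ell)$ |
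| Top-p, temperature in $[0,2]$ | $\Theta(kr\ell)$ | $kr^{6/5}$, up to logarithmic factors |

The first row settles the temperature problem in terms of worst-case order: no tuning rule improves on the default. The last row shows that the two controls together beat the Monte Carlo rate. Heating makes rare responses visible. Top-p turns their probabilities into boundaries that can be located by search. The bias of heating is then removed by reweighting.

The exponent $6/5$ is our main technical result. Large response sets have too many boundaries to locate. Our algorithm locates a few of them and randomizes so that the remaining errors cancel. The lower bound must allow for settings of unlimited precision, which can extract global information about the response distribution. We show that the algorithm's queries can nevertheless be compressed into a short communication protocol.

### 1.2. Literature Review

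Budgets linear in $k$ go back to Even-Dar et al. (2006) and, for subsets, to Kalyanakrishnan and Stone (2010). Hassidim et al. (2020) sharpen the constant for $m=1$. In simulation optimization, linear growth is called sample optimality (Zhong and Hong 2022, Li et al. 2023), and Li et al. (2025) establish it under bounded variances alone. In all these works each alternative has a single sampling distribution, so the factor $r^2$ cannot be improved.

Top-p, or nucleus, sampling is due to Holtzman et al. (2020). The choice of temperature has been studied empirically for multi-sample inference (Du et al. 2025) and for LLM judges (Yagubyan 2026). Naseh et al. (2023) infer hidden decoding settings from outputs. Price et al. (2026) compare sample access and logit access for estimating distances between models.

Closest in spirit are Morris et al. (2024) and Carlini et al. (2024), who recover token probabilities by binary search on a token-specific *logit bias*. We borrow the idea of searching over a decoding parameter. Our two controls are much weaker, since neither can promote a chosen token. To our knowledge, their minimax cost has not been determined before. The rate $\sigma/\delta$ is known from quantum mean estimation (Kothari and O'Donnell 2023), under a different access model.

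Section 2 states the problem. Section 3 presents the algorithms, and Section 4 establishes their optimality. Section 5 treats longer responses, and Section 6 concludes. The longer proofs are in the e-companion.

## 2. Problem Statement

### 2.1. Large Language Models and Decoding Controls

Let $\mathcal A$ be a finite set of responses, where response $a$ has a known score $x(a)\in\mathbb R$. Under default decoding, the prompt for alternative $i$ induces an unknown distribution $p_i$ on $\mathcal A$. Let $\mu(p)$ and $\sigma(p)$ be the mean and standard deviation of the score under $p$. As in Li et al. (2024), the performance of alternative $i$ is $\mu_i=\mu(p_i)$. We keep their variance bound and drop their normality assumption.

**Assumption 1.** $\sigma(p_i)\le\sigma$ for every $i$.

A query specifies an alternative, a temperature $T\ge0$ and a top-p value $t\in(0,1]$. If the alternative has distribution $p$, the LLM forms
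$$q^T(a)=\frac{p(a)^{1/T}}{\sum_b p(b)^{1/T}}.$$
It orders the responses by decreasing probability, breaking ties by a fixed order on $\mathcal A$. The *nucleus* is the shortest initial segment whose $q^T$-mass is at least $t$. The LLM returns one draw from $q^T$ conditioned on the nucleus, using fresh randomness. At $T=0$ it returns the first response.

Nothing else is observed. The default setting is $(T,t)=(1,1)$.

### 2.2. Budget Allocation with Decoding Controls

An algorithm makes at most $B$ adaptive queries and returns an ordered set $\mathcal S$ of $m$ alternatives. Let $\mu_{(m)}$ be the $m$th largest mean. We use the two criteria of Li et al. (2024). The probability of good screening is
$$\mathrm{PGS}_m=\Pr\{\mu_i\ge\mu_{(m)}-\delta\text{ for all }i\in\mathcal S\}.$$
The probability of good screening and ranking, $\mathrm{PGSR}_m$, also requires $i$ to precede $j$ whenever $i,j\in\mathcal S$ and $\mu_i-\mu_j\ge\delta$.

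### 2.3. The Minimax Budget

Put $Z(p)=\sum_a\sqrt{p(a)}$. Then $2\log Z(p)$ is the Rényi entropy of order $1/2$, and $Z(p)^2\le|\mathcal A|$ is an effective number of responses. We consider two classes of problems satisfying Assumption 1, both with arbitrary scores:

- In $\mathcal C_d$, there are at most $d$ responses.
- In $\mathcal D_Z$, the number of responses is unrestricted, and $Z(p_i)\le Z$ for all $i$.

**Definition 1.** Given a class and a set of allowed settings $(T,t)$, the *minimax budget* $B^*$ is the least $B$ for which some algorithm has $\mathrm{PGS}_m\ge1-\alpha$ on every problem in the class.

Throughout, $1\le m\le k/4$, $0<\alpha\le1/4$, and $r=\sigma/\delta$ exceeds a sufficiently large absolute constant. We write $\ell=\log(m/\alpha)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. Algorithm Design and Performance Analysis

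We first reduce screening to the evaluation of one alternative. We then design an evaluator for each class.

### 3.1. From Evaluation to Screening and Ranking

**Definition 2.** An *$\varepsilon$-evaluator* for a class queries one alternative and returns $\hat\mu$ such that $\Pr\{|\hat\mu-\mu(p)|\le\varepsilon\sigma(p)\}\ge0.9$ for every $p$ in the class. Its *cost* is a deterministic bound on its number of queries.

The following lemma applies the halving scheme of Kalyanakrishnan and Stone (2010). It is proved in EC.1.1.

**Lemma 1.** *Suppose that $\varepsilon$-evaluators of cost $n(\varepsilon)$ exist for all $\varepsilon\in(0,1]$, with $n(\varepsilon/a)\le Ca^2n(\varepsilon)$ for $a\ge1$. Then a budget of $O(k\,n(1/r)\,\ell)$ achieves $\mathrm{PGSR}_m\ge1-\alpha$.*

Our evaluators use only the highest allowed temperature $L$. Write $q$ for the distribution at that temperature, $v(a)=q(a)^L$ for its $L$th power, and $Q=\sum_av(a)$. Then $v=Qp$, so an estimate $\hat v$ of $v$ yields
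$$\hat\mu=\frac{\sum_a x(a)\hat v(a)}{\sum_a\hat v(a)}.\tag{3.1}$$
An evaluator returns zero whenever its output is undefined.

**Lemma 2.** *Suppose that $\gamma\le\sqrt Q/2$ and that*
$$\Big|\sum_a y(a)\big(\hat v(a)-v(a)\big)\Big|\le\gamma\Big(\sum_a y(a)^2v(a)\Big)^{1/2}\tag{3.2}$$
*holds for $y=1$ and for $y=x-\mu(p)$. Then $|\hat\mu-\mu(p)|\le2\gamma\sigma(p)/\sqrt Q$.*

*Proof.* The case $y=1$ gives $\sum\hat v\ge Q/2$. For $y=x-\mu(p)$ we have $\sum yv=0$ and $\sum y^2v=Q\sigma(p)^2$. The claim follows from $\hat\mu-\mu(p)=\sum y\hat v/\sum\hat v$. ∎

Let the *tail mass* $R(a)$ be the total $q$-mass of $a$ and all responses after it. A response is in the nucleus exactly when the mass before it is less than $t$. This gives the fact on which both evaluators rest.

**Observation 1.** Say that a query with setting $(L,1-u)$ has *cut* $u\in[0,1)$. It never returns $a$ if $u\ge R(a)$. It returns $a$ with probability at least $q(a)$ if $u<R(a)$.

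### 3.2. Boundary Search with a Fixed Number of Responses

By Observation 1, every appearance of $a$ certifies a lower bound on $R(a)$. The best of these certificates converges at rate $1/n$, like the largest point of a uniform sample.

> **Algorithm 1: Boundary Search.** Input: $n$, $d$ and $L\in[1,2]$. Put $\zeta=1000d^3/n$.
>
> 1. Make $n$ queries with cut $0$. Let $f(a)$ be the empirical frequencies.
> 2. For each $a$ with $f(a)>0$, make $n$ queries with independent cuts uniform on $[0,\min\{1,2df(a)\})$. Let $\hat R(a)$ be the largest of these cuts at which $a$ is returned. Set $\hat R(a)=0$ if there is none or if $f(a)=0$.
> 3. Put $\hat q(a)=\hat R(a)-\max\big(\{\hat R(b):b\ne a,\ \hat R(b)\le\hat R(a)\}\cup\{0\}\big)$. Reset $\hat q(a)$ to zero if it is at most $d\zeta$.
> 4. Return (3.1) with $\hat v(a)=\hat q(a)^L$.

**Proposition 1.** *For a suitable $n$, Algorithm 1 is an $\varepsilon$-evaluator for $\mathcal C_d$ with cost at most $C_d\,\varepsilon^{-2/L}$, where $C_d$ depends only on $d$.*

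The proof is in EC.1.2. Heating is needed because of the responses that are never seen. At temperature $L$, they have default probability of order $n^{-L}$ or less. Under a variance bound, they can therefore move the mean only by an amount of order $\sigma n^{-L/2}$.

### 3.3. From Fixed to Arbitrary Response Sets

Now let $L=2$, so that $v(a)=q(a)^2$ and $Q=Z(p)^{-2}$. Write $q_1\ge q_2\ge\cdots$ for the ordered probabilities, padded with zeros. Let $R_j=\sum_{i\ge j}q_i$, and let $A_j$ be the set of the first $j$ responses. Fix a large power of two $K$ and put $\eta=K^{-4}$.

We aim to spend about $K^3$ queries. Responses with $q(a)$ below about $K^{-2}$ are handled by counting pairs of equal responses, as in Rényi entropy estimation (Acharya et al. 2017). About $K^2$ responses may remain, and locating all their boundaries could cost $K^4$ queries. We instead group them into blocks of nearly equal probability and make one random split in each block. A similar combination of adaptive partitioning and randomization appears in the integration of monotone functions (Novak 1992).

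We use two subroutines.

**Locate$(j,g)$**, for $j\ge2$ and $g\ge K^{-3}$. Start with $[u^-,u^+]=[0,1]$. A *test* makes $\lceil10g^{-1}\log K\rceil$ queries with the midpoint as cut and records the set $O$ of distinct responses. If $|O|\ge j$, move $u^-$ to the midpoint. Otherwise move $u^+$ there. Stop when $u^+-u^-=\eta$, and return $u^+$ and the set observed at $u^+$.

When $q_j\ge g$, this returns, with high probability, the set $A_{j-1}$ and the value $\check R_j$ obtained by rounding $R_j$ up to a multiple of $\eta$. Set $\check R_1=1$ and $A_0=\emptyset$. When $q_{j+1}\ge g$, two calls give $\check q_j=\check R_j-\check R_{j+1}$, with $|\check q_j-q_j|<\eta$.

**Split$(I,\lambda)$**, for an interval $I$ of ranks. By binary search, divide $I$ into an initial *upper* part and a final *lower* part, either of which may be empty. The last rank of the upper part must have $\check q_j>\lambda$, and the first rank of the lower part must have $\check q_j\le\lambda$. The search does not need $\check q_j$ to be monotone. Since $q_j$ is monotone,
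$$q_j>\lambda-\eta\ \text{ on the upper part},\qquad q_j<\lambda+\eta\ \text{ on the lower part}.\tag{3.3}$$

> **Algorithm 2: Randomized Block Search.** Input: $K$.
>
> 1. *Pilot.* Make $\lceil64K^2\log K\rceil$ queries with cut $0$. Let $f_1\ge f_2\ge\cdots$ be the sorted frequencies, and let $J$ count those that are at least $K^{-2}$.
> 2. *Frequent responses.* For each $g=2^{i-1}K^{-2}$ with $i\ge0$, consider the *band* of ranks $\{j\le J:2g\le f_j<4g\}$. If it is a nonempty interval $[j_0,j_1]$, do the following, calling Locate with parameter $g$ unless stated otherwise.
>
>    (a) Let $u$ be the value returned by Locate$(j_1+1,K^{-3})$. Give rank $j_1$ the estimate $\hat v=(\check R_{j_1}-u)^2$.
>
>    (b) Divide $I=[j_0,j_1-1]$ into *blocks*. Cut it after every $K$ ranks, and at Split$(I,\lambda)$ for every multiple $\lambda$ of $K^{-3}$ in $[0,8g]$.
>
>    (c) For each block $[j',j'']$, put $\lambda_+=\check q_{j'}+\eta$ and $\lambda_-=\check q_{j''}-\eta$. Draw $\Lambda>0$ independently, with $\Lambda^2$ uniform on $[\lambda_-^2,\lambda_+^2]$, and split the block at $\Lambda$. Give its upper part $\hat v=\lambda_+^2$ and its lower part $\hat v=\lambda_-^2$.
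>
>    The responses in each of these intervals of ranks are identified as differences of the sets $A_j$ returned by Locate.
> 3. *Rare responses.* Make a Poisson$(K^3)$ number of queries with cut $0$, aborting if that number exceeds $2K^3$. If $a\notin A_J$ appears $N_a$ times, set $\hat v(a)=N_a(N_a-1)/K^6$.
> 4. Return (3.1).

**Proposition 2.** *For a suitable $K$ of order $(Z/\varepsilon)^{2/5}$, Algorithm 2 is an $\varepsilon$-evaluator for $\mathcal D_Z$ with cost $O\big((Z/\varepsilon)^{6/5}\log^4(2Z/\varepsilon)\big)$.*

The proof is in EC.1.3. The cost does not depend on the number of responses, and each top-p value needs only $O(\log K)$ binary digits.

## 4. Optimality of the Algorithms

### 4.1. A Fixed Number of Responses

We adapt the three-level construction of Kalyanakrishnan et al. (2012) to controlled queries. The proof is in EC.2.1.

**Lemma 3.** *Let $p^0,p^1,p^2$ belong to the class, with $\mu(p^1)-\mu(p^0)>\delta$ and $\mu(p^2)-\mu(p^1)>\delta$. Let $P^j_{T,t}$ be the law of the response under $p^j$. If $\mathrm{KL}(P^0_{T,t}\|P^2_{T,t})\le\kappa$ for every allowed setting, then $B^*\ge(k-m)\ell/(4\kappa)$.*

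Examples with two responses then match our upper bounds, as shown in EC.2.2.

**Theorem 1.** *Fix $d\ge2$ and consider the class $\mathcal C_d$.*

*(a) If $t=1$ and every temperature $T\ge0$ is allowed, then $B^*=\Theta(kr^2\ell)$.*

*(b) If every $t\in(0,1]$ and every $T\in[0,L]$ is allowed, where $1\le L\le2$, then $B^*=\Theta(kr^{2/L}\ell)$.*

*The constants depend only on $d$. The upper bounds also achieve $\mathrm{PGSR}_m\ge1-\alpha$.*

Distributions on two responses have $Z(p)\le\sqrt2$, and the sample mean is an evaluator for every class. Hence part (a), and part (b) with $L=1$, also hold for $\mathcal D_Z$ when $Z\ge\sqrt2$.

**Remark 1.** These statements concern the worst case under a variance bound. Part (a) does not exclude gains from temperature on particular problems. The lower bound in part (b) uses a rare response with a large score. If the scores lie in a fixed interval, (EC.1) shows that Algorithm 1 has error $O_d(1/n)$ already at $L=1$.

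### 4.2. Arbitrary Response Sets

For large response sets we compare two prior distributions on $p$. The next lemma turns a screening algorithm into a test between them. It is proved in EC.2.3.

**Lemma 4.** *Let $\pi_0,\pi_1$ be finitely supported priors on distributions in the class, for common scores. Suppose that every mean under $\pi_1$ exceeds every mean under $\pi_0$ by more than $\delta$. Then there is a test, making at most $16B^*/k$ queries to one alternative, whose acceptance probability under $\pi_1$ exceeds that under $\pi_0$ by at least $1/3$.*

Our hard distributions are indexed by two vectors $s,z\in\{-1,1\}^K$. The vector $s$ determines the scores and is known to the algorithm. The vector $z$ determines the probabilities and is hidden. Put
$$c_j=K^{-4}e^{-8j/K},\qquad\theta_j=\frac{2+z_j}{K},\qquad h=e^{-9}\sigma K.$$
Response $0$ has weight $1$ and score $0$. For $j=1,\dots,K$, *level* $j$ consists of two groups of $K$ responses, with
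$$\text{weights }\ c_je^{\pm\theta_j}\quad\text{and scores }\ \pm hs_je^{8j/K},\tag{4.1}$$
one group for each sign. Let $p_z$ be proportional to these weights.

The proof has three steps.

**Argument 1.** Up to a known shift and a negligible error, the mean is proportional to $\langle s,z\rangle$. A change of $\sqrt K$ in this inner product changes the mean by order $\sigma K^{-5/2}$.

**Argument 2.** A party who knows only $s$ can simulate $n\le K^3/\log K$ queries with little help from a party who knows $z$. It needs $o(K)$ coordinates of $z$ and the answers to $O(n/K^2)$ questions about nucleus membership.

**Argument 3.** Although these questions involve real numbers, each can be replaced by a question of $O(\log K)$ bits that almost always has the same answer.

Determining $\langle s,z\rangle$ to within order $\sqrt K$ is the gap-Hamming problem, which requires $\Omega(K)$ bits of communication (Chakrabarti and Regev 2012). This forces $n=\Omega(K^3/\log K)$, where $K$ has order $r^{2/5}$. The use of communication to bound queries follows Blais et al. (2012). The complete proof is in EC.2.4.

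**Theorem 2.** *Let $Z\ge3$, and allow every $T\in[0,2]$ and $t\in(0,1]$. For the class $\mathcal D_Z$,*
$$c\,\frac{k\,r^{6/5}}{\log r}\ \le\ B^*\ \le\ C\,k\,(Zr)^{6/5}\log^4(Zr)\,\log\frac m\alpha.$$
*The upper bound also achieves $\mathrm{PGSR}_m\ge1-\alpha$.*

**Remark 2.** Some restriction such as the bound on $Z(p)$ is necessary. Let $D=\lfloor r^2/5\rfloor$ and $w=1/(4D)$. Take $D$ responses with score zero and probability $(1-3w)/D$ each. Add two responses with scores $\pm\sigma\sqrt D$ and probabilities $(2w,w)$ or $(w,2w)$.

Both distributions satisfy Assumption 1, and their means differ by $\sigma/(2\sqrt D)>\delta$. Under any setting, their response laws differ only on the last two responses, each of which is returned with probability at most $1/D$. Lemma 4 and a coupling give $B^*=\Omega(kr^2)$ for any class containing them.

## 5. Responses with Several Tokens

Suppose now that a response is a path in a fixed finite tree of tokens. Scores sit at the leaves, and both controls act at every node. We say that *prefilling* is available if a query may start from any chosen prefix.

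**Proposition 3.** *With prefilling, the upper bound of Theorem 1(b) holds for every fixed tree, with a constant depending on the tree. Without prefilling, and with one setting $(T,t)$ per response, there is a tree of depth two for which $B^*=\Omega(kr^2\ell)$.*

The proof is in EC.3. The savings therefore depend on the response format. The prompt should ask for a single-token score unless prefilling is available.

## 6. Concluding Remarks

The Monte Carlo rate is not a fundamental limit of LLM-enabled screening. With temperature and top-p together, the exponent of $\sigma/\delta$ falls from $2$ to $1$ for a fixed response set, and to $6/5$ for response distributions of bounded Rényi entropy. Neither exponent can be improved. The useful direction for the temperature is upward.

Three questions remain. First, Theorem 2 leaves logarithmic factors and the dependence on $Z$ undetermined. Second, we assume exact decoding from a distribution that does not change between queries. Served models show numerical variation (Price et al. 2026), which would blur the boundaries. We have neither analyzed this effect nor run experiments, and our constants are not tuned for practice. Third, we do not know whether the exponent $6/5$ persists for long responses over large vocabularies when prefilling is available.

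---

# E-Companion

## EC.1. Technical Supplements for Section 3

### EC.1.1. Proof of Lemma 1

By Hoeffding's inequality, the median of $O(\log(1/\alpha'))$ independent runs of an evaluator fails with probability at most $\alpha'$.

Start with $k_1=k$ alternatives. In round $\nu$, as long as $k_\nu>m$, estimate each survivor to accuracy $\delta_\nu=\delta/(4\nu^2)$ with failure probability $\alpha_\nu=\alpha/(12m\nu^2)$. Keep the $k_{\nu+1}=\max\{m,\lceil k_\nu/2\rceil\}$ survivors with the highest estimates.

With probability at least $1-m\alpha_\nu$, the best $m$ survivors are all estimated accurately. By Markov's inequality, more than $k_{\nu+1}-m$ estimates are inaccurate with probability at most
$$\frac{k_\nu\alpha_\nu}{k_{\nu+1}-m+1}\le2m\alpha_\nu.$$
Suppose that neither failure occurs. Then at least $m$ kept alternatives have accurate estimates. If one of the best $m$ is dropped, these alternatives have means at most $2\delta_\nu$ below its mean. In either case, the $m$th largest surviving mean falls by at most $2\delta_\nu$.

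Since $\sum2\delta_\nu<\delta$ and $\sum3m\alpha_\nu<\alpha/2$, the final set is good with probability at least $1-\alpha/2$. Rank it by new estimates with accuracy $\delta/3$ and failure probability $\alpha/(2m)$ each. This costs $O(m\,n(1/r)\ell)$. The rounds cost
$$O\Big(\sum_{\nu\ge1}k2^{-\nu}\nu^4\,n(1/r)(\ell+\log\nu)\Big)=O(k\,n(1/r)\ell).\qquad∎$$

### EC.1.2. Proof of Proposition 1

We first show that, with probability at least $0.97$,
$$R(a)-\zeta\le\hat R(a)\le R(a)\quad\text{for all }a.$$
The upper inequality always holds. The lower one is trivial unless $R(a)>\zeta$, in which case $q(a)\ge R(a)/d>\zeta/d$.

For such an $a$, Chebyshev's and Markov's inequalities give $q(a)/2\le f(a)\le100dq(a)$, except with probability $2/(100d)$. The range of the cuts then contains $[0,R(a))$ and has length at most $200d^2q(a)$. Each query thus returns $a$ at a cut in $[R(a)-\zeta,R(a))$ with probability at least $\zeta/(200d^2)$. All $n$ queries fail to do so with probability at most $e^{-5d}\le1/(100d)$. A union bound proves the claim.

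Work on this event. If $q(a)>\zeta$, every response before $a$ has a larger $\hat R$ than $a$, and every response after it has a smaller one. The difference in Step 3 is then within $\zeta$ of $q(a)$, and it is reset only if $q(a)\le(d+1)\zeta$. If $q(a)\le\zeta$, the difference is at most $R(a)\le d\zeta$ and is reset. With $E=(d+1)\zeta$, we obtain
$$|\hat q(a)-q(a)|\le\min\{q(a),E\}.\tag{EC.1}$$

For $1\le L\le2$, we have $\min\{q(a),E\}\le q(a)^{1-L/2}E^{L/2}$. Therefore
$$|\hat v(a)-v(a)|\le4q(a)^{L-1}\min\{q(a),E\}\le4E^{L/2}\sqrt{v(a)}.$$
By Cauchy–Schwarz, (3.2) holds with $\gamma=4\sqrt d\,E^{L/2}$. Also $Q\ge1/d$. By Lemma 2, it suffices to have $8dE^{L/2}\le\varepsilon$, which holds for some $n=O_d(\varepsilon^{-2/L})$. The algorithm makes at most $(d+1)n$ queries. ∎

### EC.1.3. Proof of Proposition 2

Call a test of Locate$(j,g)$ *faithful* if both of the following hold:

1. $O$ contains every response in the nucleus with $q(a)\ge g$.
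2. If the responses of rank at least $j$ in the nucleus have total $q$-mass at least $g$, then $O$ contains one of them.

Given the past, a test is unfaithful with probability at most $(g^{-1}+1)K^{-10}\le2K^{-7}$.

**Lemma EC.1.** *Suppose that $q_{j-1}\ge g$ and all tests are faithful. Then Locate$(j,g)$ returns $A_{j-1}$ and a value in $[R_j-g,R_j+\eta]$. If also $q_j\ge g$, this value is $\check R_j$.*

*Proof.* If $|O|\ge j$ at cut $u$, then $u<R_j$. Hence $u^-\le R_j$ throughout, and finally $u^+\le R_j+\eta<R_{j-1}\le1$. In particular, $u^+$ was tested. Its set contains $A_{j-1}$ and has fewer than $j$ elements, so it equals $A_{j-1}$.

Now suppose that $u<R_j$ but $|O|<j$. Then $O=A_{j-1}$. The responses of rank at least $j$ in the nucleus have mass at least $R_j-u$. Faithfulness therefore implies $R_j-u<g$ and $q_j<g$. This proves the lower bound on the value. It also shows that, when $q_j\ge g$, each test decides exactly whether $u<R_j$. ∎

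**The pilot.** At most $2K^2$ responses have $q(a)\ge K^{-2}/2$. The others can be merged into at most $4K^2+1$ groups, each of mass at most $K^{-2}/2$. By Chernoff bounds, with probability $1-O(K^{-2})$, each response of the first kind has frequency in $(q(a)/2,2q(a))$, and each group has frequency below $K^{-2}$. Comparing order statistics gives
$$f_j/2\le q_j\le2f_j\quad(j\le J),\qquad q_{J+1}\le2K^{-2}.$$
Condition on such a pilot. In the band with parameter $g$, every $q_j$ lies in $[g,8g]$. Lemma EC.1 thus applies to every call. It gives the exact value $\check R_j$ in all calls except Locate$(j_1+1,K^{-3})$.

**The cost.** Always $J\le K^2$, and there are $O(\log K)$ bands. A band has $O(gK^3+K)=O(gK^3)$ blocks and splits. Each needs $O(\log K)$ calls to Locate, at $O(g^{-1}\log^2K)$ queries per call. Step 2(a) costs $O(K^3\log^2K)$ per band. The total is $O(K^3\log^4K)$. Consequently, with probability $1-o(1)$ as $K\to\infty$, all tests are faithful and Step 3 does not abort.

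**The error.** Fix a function $y$ on $\mathcal A$. Write $y_j$ for its value at rank $j$, and put $\|y\|^2=\sum_jy_j^2q_j^2$. We analyze the estimates that Steps 2(b), 2(c) and 3 would produce from the exact $\check R_j$ and $A_j$, without aborting. They agree with the actual estimates on the event just described. In this version the blocks are deterministic, and the variables $\Lambda$ and $N_a$ are all independent.

*Blocks.* If two ranks in $I$ have $q_j-q_{j'}\ge K^{-3}+2\eta$, some grid value $\lambda$ lies in $[q_{j'}+\eta,q_j-\eta]$. By (3.3), its split separates them. Hence, for every rank $j$ in a block,
$$0<\lambda_-<q_j<\lambda_+,\qquad\lambda_+-\lambda_-\le7K^{-3},\qquad\lambda_+^2-\lambda_-^2\le Cq_jK^{-3}.$$
The variable that equals $\lambda_+^2$ when $\Lambda<q_j$ and $\lambda_-^2$ otherwise has mean exactly $q_j^2$. By (3.3), it differs from $\hat v_j$ only if $|\Lambda-q_j|<\eta$. This has probability at most $4q_j\eta/(\lambda_+^2-\lambda_-^2)$. Thus $|\mathrm E\hat v_j-q_j^2|\le4q_j\eta$, and the total bias of $\sum y_j\hat v_j$ over all blocks is at most
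$$4\eta\sqrt J\,\|y\|\le4K^{-3}\|y\|.$$
A block has at most $K$ ranks, so its contribution has variance at most
$$\Big(CK^{-3}\sum_{\text{block}}|y_j|q_j\Big)^2\le CK^{-5}\sum_{\text{block}}y_j^2q_j^2.$$

*Rare responses.* If $N$ is Poisson with mean $\lambda$, then $N(N-1)$ has mean $\lambda^2$ and variance $4\lambda^3+2\lambda^2$. Hence $\hat v(a)$ is unbiased, with variance
$$q(a)^2\big(4q(a)K^{-3}+2K^{-6}\big)\le10K^{-5}q(a)^2.$$

*Last ranks of bands.* When all tests are faithful, Lemma EC.1 shows that each of these estimates has error at most $8q_jK^{-3}$. Their total contribution is at most $CK^{-3}\sqrt{\log K}\,\|y\|$.

The variances sum to at most $CK^{-5}\|y\|^2$. Apply Chebyshev's inequality to $y=1$ and to $y=x-\mu(p)$. For $K$ above an absolute constant, (3.2) holds for both with $\gamma=CK^{-5/2}$, with probability at least $0.9$ overall. Since $Q\ge Z^{-2}$, Lemma 2 applies once $2CZK^{-5/2}\le\varepsilon$. ∎

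## EC.2. Technical Supplements for Section 4

### EC.2.1. Proof of Lemma 3

Take an algorithm with budget $B$ and $\mathrm{PGS}_m\ge1-\alpha$. For $U\subseteq\{1,\dots,k-1\}$, let $P_U$ be the law of its run when the alternatives in $U$ have distribution $p^2$, alternative $k$ has $p^1$, and the rest have $p^0$.

If $|U|=m-1$, the only good set is $U\cup\{k\}$. The event $E_U=\{\mathcal S=U\cup\{k\}\}$ therefore has $P_U(E_U)\ge1-\alpha$.

If $|G|=m$, the events $E_{G\setminus\{j\}}$ for $j\in G$ are disjoint failures under $P_G$. Hence the average of $P_{U\cup\{j\}}(E_U)$, over all $|U|=m-1$ and $j\notin U\cup\{k\}$, is at most $\alpha/m$.

Let $n_j$ count the queries to $j$, and let $\mathrm{kl}$ be the binary relative entropy. The chain rule and data processing give
$$\kappa\,\mathrm E_U[n_j]\ge\mathrm{kl}\big(P_U(E_U),P_{U\cup\{j\}}(E_U)\big).$$
Average over $(U,j)$, and use convexity and $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. Since $\ell\ge\log4$,
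$$\frac{\kappa B}{k-m}\ge\frac34\ell-\log2\ge\frac\ell4.\qquad∎$$

### EC.2.2. Proof of Theorem 1

The upper bounds follow from Lemma 1. For (a), use the sample mean at the default setting and Chebyshev's inequality. For (b), use Proposition 1.

For the lower bounds, we apply Lemma 3 with two responses. Let $w_j$ be the probability of the second response under $p^j$, for $j=0,1,2$.

(a) Take scores $0$ and $2\sigma$, and $w_j=1/4+j/r\le3/8$. The variances are at most $\sigma^2$, and consecutive means differ by $2\delta$. The log-odds lie in $[\log(1/3),\log(3/5)]$ and differ by $O(1/r)$. Temperature $T>0$ multiplies them by $\beta=1/T$. The second derivative of $\log(1+e^\theta)$ is at most $e^\theta$, so the divergence is at most
$$C\beta^2(3/5)^\beta r^{-2}\le Cr^{-2}.$$
At $T=0$ it is zero.

(b) Take scores $0$ and $\sigma r/6$, and $w_j=12(j+1)/r^2<1/2$. Again the variances are at most $\sigma^2$, and consecutive means differ by $2\delta$. Whenever the second response is in the nucleus under $p^0$, it is also in the nucleus under $p^2$. Its probabilities $a$ and $b$ of being returned under $p^0$ and $p^2$ therefore satisfy $a\le b$. For $T>0$,
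$$\mathrm{kl}(a,b)\le\log\frac1{1-b}\le\frac b{1-b}\le\Big(\frac{w_2}{1-w_2}\Big)^{1/T}\le\Big(\frac{72}{r^2}\Big)^{1/L}.$$
At $T=0$ the divergence is again zero. ∎

### EC.2.3. Proof of Lemma 4

Simulate $m-1$ alternatives drawn from $\pi_1$. Put the unknown alternative at a uniformly random one of the other $k-m+1$ positions, and fill the rest with independent draws from $\pi_0$. Run a screening algorithm with budget $B^*$. Accept if it selects the unknown alternative or asks for more than $16B^*/k$ queries to it.

Under $\pi_1$, the unknown alternative belongs to the only good set. The test accepts with probability at least $3/4$.

Under $\pi_0$, its position is independent of the run. It is selected with probability at most $m/(k-m+1)\le1/3$. Its expected number of queries is at most $4B^*/(3k)$, so the query limit is exceeded with probability at most $1/12$. Finally, $3/4-1/3-1/12=1/3$. ∎

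### EC.2.4. Proof of Theorem 2

The upper bound follows from Lemma 1 and Proposition 2. For the lower bound, use construction (4.1) with $K=\lfloor(e^{-9}r)^{2/5}\rfloor$.

Let $P^\rho$ be the law under which the pairs $(s_j,z_j)$ are independent pairs of uniform signs with correlation $\rho$. We use the following form of the gap-Hamming bound. It is inequality (10) of Hadar et al. (2019), combined with data processing and the bound $b$ on the entropy of the transcript.

**Lemma EC.2 (Hadar et al. 2019).** *Suppose that Alice holds $s$, Bob holds $z$, and they run a deterministic interactive protocol exchanging at most $b$ bits. Then the laws of its transcript $\Pi$ satisfy $\mathrm{KL}(P^\rho_\Pi\|P^0_\Pi)\le\rho^2b$.*

**Step 1: The means.** The order of the responses does not depend on $z$. Number them $0,1,\dots,2K^2$ in this order. Every weight other than $w_0=1$ lies in $[e^{-9}K^{-4},K^{-4}]$. The total weight $W$ therefore lies in $[1,1+2K^{-2}]$, and $Z(p_z)\le3$. The second moment of the score is at most $2K^{-2}h^2e^{16}\le\sigma^2$. Thus all these distributions are in the class.

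Write $\sinh\theta_j=a_0+a_1z_j$, where $a_0,a_1$ depend only on $K$ and $a_1\ge1/K$. Then
$$\mu(p_z)=\frac{2hK^{-3}}W\sum_js_j\sinh\theta_j=2hK^{-3}\Big(a_0\sum_js_j+a_1\langle s,z\rangle\Big)+O(hK^{-5}).$$
For large $K$, if $\langle s,z'\rangle-\langle s,z\rangle\ge\sqrt K$, it follows that
$$\mu(p_{z'})-\mu(p_z)>hK^{-7/2}\ge\delta.$$

Put $\rho=21/\sqrt K$. For each $s$, define two priors:

- $\pi_0$ is the law of $p_z$ under $P^0$, given $s$ and $\langle s,z\rangle\le10\sqrt K$.
- $\pi_1$ is the law of $p_z$ under $P^\rho$, given $s$ and $\langle s,z\rangle\ge11\sqrt K$.

By Chebyshev's inequality, each condition has probability at least $0.99$ given $s$. Lemma 4 thus gives a test, depending on $s$, whose acceptance probability under $P^\rho$ exceeds that under $P^0$ by at least $1/3-0.02$.

Suppose that $16B^*/k\le n:=\lfloor\epsilon_0K^3/\log K\rfloor$, where $\epsilon_0$ is a small absolute constant. We turn this test into a protocol that contradicts Lemma EC.2.

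**Step 2: Few responses have uncertain membership.** Let $\beta=1/T\in[1/2,2]$ and $\omega=K^{-4\beta}\le K^{-2}$. Response $a$ is in the nucleus exactly when
$$F_a(\beta,z):=\frac{\sum_{b<a}w_b^\beta}{\sum_bw_b^\beta}<t.$$
Call $a$ *ambiguous* for $(\beta,t)$ if the truth of this inequality depends on $z$.

A complete level contributes $2Kc_j^\beta\cosh(\beta\theta_j)$ to these sums, which varies by $O(\omega/K)$ as $z$ varies. A partial level has at most $2K$ responses, each varying by $O(\omega/K)$. So the numerator and the denominator each vary by $O(\omega)$. The denominator lies in $[1,3]$, and hence $F_a$ varies by $O(\omega)$.

On the other hand, $F_{a+1}-F_a\ge e^{-18}\omega/3$ for every $z$. Therefore at most $C$ responses are ambiguous for any $(\beta,t)$. Response $0$ is never ambiguous.

**Step 3: Alice simulates the test.** Suppose for now that Alice can ask Bob whether an ambiguous response is in the nucleus. Suppose also that, for each level $j$, she has a supply of independent signs with mean $8z_j/K$.

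If a query has $T<1/2$, she answers with response $0$. The true response differs with probability at most $2K^{-6}$, so the total error over $n$ queries is $o(1)$. For any other query, she repeats the following *trial* until it succeeds.

1. Propose a response, with weight $1$ for response $0$ and weight $c_j^\beta$ for each response in level $j$.
2. Retain response $0$ with probability $1/2$. Retain a response in level $j$ with probability $\frac12e^{\pm\beta\theta_j}$, according to its group.
3. Return the response if it is retained and lies in the nucleus.

This is exact rejection sampling. The retention probability in level $j$ has the form $\phi+\phi'z_j$, with known $\phi\in[0.4,0.6]$ and $|\phi'|\le2/K$. Alice realizes it by taking a fresh sign $\xi$ from the supply of level $j$ and retaining with probability $\phi+\phi'K\xi/8\in[0,1]$.

Given the past, a trial succeeds with probability at least $1/6$. It proposes a given level with probability at most $2/K$, and an ambiguous response with probability at most $CK^{-2}$. Alice gives up, and rejects, if she would exceed any of these limits:

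- $N=600n$ trials;
- $M=\lceil4N/K\rceil$ signs from one level;
- $H=\lceil100CN/K^2\rceil$ membership questions.

By Markov's inequality for the first and third limits, and a Chernoff bound for the second, she gives up with probability at most $0.02+o(1)$.

It remains to provide the signs. Let $P_\pm$ be the laws of $M$ independent signs with mean $\pm8/K$. By Pinsker's inequality, their total variation distance $\tau$ is at most $C\sqrt M/K$. Write
$$P_\pm=(1-\tau)P_\circ+\tau P'_\pm,$$
where $P_\circ$ is common to both. Using shared randomness, Alice and Bob mark each level independently with probability $\tau$, and Bob sends $z_j$ for the marked levels. Alice draws the supply of level $j$ from $P'_{z_j}$ if it is marked and from $P_\circ$ otherwise. The supplies then have the required law.

They give up if more than $100\tau K$ levels are marked, which has probability at most $0.01$. Bob's message has at most $100\tau K=O(K/\sqrt{\log K})$ bits. Altogether, for every $(s,z)$, the simulation changes the acceptance probability by at most $0.03+o(1)$.

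**Step 4: Short questions suffice.** A membership question asks whether $z$ belongs to a set in the family
$$\mathcal F=\big\{\{z:F_a(\beta,z)<t\}:\ 1\le a\le2K^2,\ \beta\in[1/2,2],\ t\in(0,1]\big\}.$$
We approximate this family by a small net, using the packing argument of Dudley (1978). The link between such counting bounds and communication under product distributions goes back to Kremer et al. (1999).

**Lemma EC.3.** *For large $K$ and any probability measure on $\{-1,1\}^K$, there is a subfamily of $\mathcal F$ with at most $K^{11}$ members such that every set in $\mathcal F$ differs from one of them on a set of measure at most $K^{-2}$.*

*Proof.* For fixed $a,z,z'$, clear denominators in $F_a(\beta,z)-F_a(\beta,z')$. The result is a linear combination of $O(K^2)$ real exponentials in $\beta$. By Rolle's theorem, it vanishes identically or has $O(K^2)$ zeros.

On any $n'$ points, the weak ordering induced by $F_a(\beta,\cdot)$ therefore takes $O(K^2n'^2)$ values as $\beta$ varies. Each ordering yields at most $n'+1$ subsets as $t$ varies. Summing over $a$, the family $\mathcal F$ induces $O(K^4n'^3)$ subsets of these points.

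Take a maximal subfamily whose pairwise symmetric differences have measure above $K^{-2}$. It has the required approximation property. Let $P$ be its size, and suppose $P\ge2$. Draw $n'=\lceil2K^2\log P\rceil$ independent points. Each pair of sets agrees on all of them with probability at most $P^{-2}$, so some draw separates all pairs. Hence $P\le CK^{10}\log^3P$, which gives $P\le K^{11}$ for large $K$. ∎

At any stage, let $V$ be the set of vectors consistent with Bob's messages so far. Both parties know $V$. They agree in advance on a net from Lemma EC.3 for the uniform measure on each possible $V$. Alice replaces her question by its nearest member of that net and sends the index. Bob answers with one bit. Each question now costs $O(\log K)$ bits.

Under $P^0$, given $s$, all auxiliary randomness and the transcript so far, $z$ is uniform on $V$. Each answer thus differs from the intended one with probability at most $K^{-2}$. Since $H\le K$ for large $K$, some answer differs with probability at most $1/K$.

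The likelihood ratio of $P^\rho$ to $P^0$ has second moment $(1+\rho^2)^K\le e^{441}$. By Cauchy–Schwarz, the same event has probability $O(K^{-1/2})$ under $P^\rho$.

**Step 5: The contradiction.** Alice announces the outcome of the test. The protocol exchanges at most
$$b=O(K/\sqrt{\log K})+O(H\log K)\le C\epsilon_0K+o(K)$$
bits. Its acceptance probabilities under $P^\rho$ and $P^0$ differ by at least $1/3-0.02-0.06-o(1)\ge1/5$.

By averaging, we can fix all auxiliary randomness and keep this difference. Pinsker's inequality and Lemma EC.2 then give $2/25\le441\,b/K$. This is false for small $\epsilon_0$ and large $K$. Therefore $16B^*/k>n$, that is,
$$B^*\ge c\,\frac{kK^3}{\log K}\ge c\,\frac{k\,r^{6/5}}{\log r}.\qquad∎$$

## EC.3. Proof of Proposition 3

**With prefilling.** For a prefix $\mathbf a$, let $\mu_{\mathbf a}$ and $\sigma_{\mathbf a}$ be the conditional mean and standard deviation of the final score under default decoding. Work upward from the leaves, whose values are known. At each internal node, run an $\varepsilon$-evaluator on the next token, using the estimates at the children as scores. Take medians so that all nodes succeed together with probability at least $0.9$.

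Suppose that each child $\mathbf ab$ has error at most $\varepsilon'\sigma_{\mathbf ab}$. By the law of total variance, the root mean square of these errors over the next token is at most $\varepsilon'\sigma_{\mathbf a}$. The estimated scores therefore have mean within $\varepsilon'\sigma_{\mathbf a}$ of $\mu_{\mathbf a}$, and standard deviation at most $(1+\varepsilon')\sigma_{\mathbf a}$. So the error at $\mathbf a$ is at most $[(1+\varepsilon)(1+\varepsilon')-1]\sigma_{\mathbf a}$.

For a tree of depth $D$, the error at the root is at most $(1+\varepsilon)^D-1$ standard deviations. Proposition 1 and Lemma 1 give the upper bound.

**Without prefilling.** Let the first token end the response, with score zero, with probability $0.9$. Otherwise a second token gives score $2\sigma$ with probability $w_j=1/4+10j/r\le3/8$, and score zero with the remaining probability. For $j=0,1,2$, the variances are at most $\sigma^2$, and consecutive means differ by $2\delta$.

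The second node can be reached only if $T>0$ and $t>1/(1+9^{-1/T})$. In that case both of its tokens are in the nucleus, because $w_j/(1-w_j)>1/9$. The law of the first token does not depend on $j$. The calculation in EC.2.2(a) therefore bounds the divergence of every query by $Cr^{-2}$, and Lemma 3 gives $B^*=\Omega(kr^2\ell)$. ∎
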